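# Maximum work extraction by quantum Maxwell's demons from an Ohmic RC circuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest power that a quantum Maxwell's demon can draw from a linear capacitor coupled, at any strength, to an ideal Ohmic heat bath. The demon may be nonlinear, time dependent and active, and it may measure or keep a quantum memory. It must start uncorrelated with the circuit, act causally, preserve the commutation relations, and draw a current of finite mean square. The voltage it senses may carry classical white noise. We find the maximum long-time power in closed form, without a Markov approximation, and show that passive linear networks in their ground state approach it. As $\hbar\to0$ the formula reduces to the classical relation between maximum power and transfer entropy. Without measurement noise it lies strictly below both the classical ceiling $kT/RC$ and Pendry's quantum limit. We also prove that, for fixed circuit parameters, the maximum work available in a time $t$ is $kT\exp[-\Theta(\hbar/kTt)]$ as $t\to0$. It is therefore positive, but smaller than every power of $t$.

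---

Maxwell's demon turns thermal fluctuations into work, and pays with entropy written into its memory [1,2]. The generalized second law fixes the best exchange rate at $kT$ per nat [3]. It does not say how fast the exchange can be made.

Sandberg, Delvenne, Newton and Mitter [4] answered this question for a classical capacitor $C$ in contact with a resistor $R$ at temperature $T$. In non-equilibrium steady state (NESS), the best demon with a noisy voltmeter extracts the power

$$
kT_{\min}\dot I_c=\frac{kT\dot I_c}{1+\tau\dot I_c}\le\frac{kT}{\tau},\qquad \tau=RC. \tag{1}
$$

Here $\dot I_c$ is the transfer entropy rate and $T_{\min}$ is the lowest reachable temperature of the capacitor. They attributed the ceiling $kT/\tau$ to the low-pass character of the circuit.

Equation (1) assumes white thermal noise. A quantum resistor instead emits the Planck spectrum

$$
\epsilon=\frac{hf}{e^{hf/kT}-1},
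$$

whose total power $\pi^2(kT)^2/6h$ is Pendry's limit on the heat flow in one channel [5]. It is natural to ask for the true ceiling when both restrictions matter. The separation principle used in [4] does not provide it, since a quantum demon need not measure and need not be linear.

Our first contribution is the exact answer, for the demons defined by conditions (D1)–(D3) of Section II and an ideal Ohmic resistor. Let $W_{\max}(t)$ be the most work they can extract in a time $t$. Without measurement noise we find

$$
\lim_{t\to\infty}\frac{W_{\max}(t)}t=\int_0^\infty(\epsilon-\mu)_+\,df,
\qquad\text{where}\qquad
\int_0^\infty\ln^+\frac{\epsilon}{\mu}\,df=\frac1\tau . \tag{2}
$$

The subscript and superscript $+$ denote positive parts. The demon collects the part of the Planck spectrum above a level $\mu$, and the time constant sets that level. Theorem 1 gives the corresponding formula for every intensity of white measurement noise. Its classical limit is Eq. (1).

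Our second contribution concerns short times. Classically, a short burst of feedback yields work proportional to its duration, and a perfect voltmeter yields $kT/2$ at once [4]. For the same class of quantum demons, and fixed circuit parameters, we prove that

$$
e^{-c_2\hbar/kTt}\le \frac{W_{\max}(t)}{kT}\le e^{-c_1\hbar/kTt} \tag{3}
$$

for small $t$, with positive constants $c_1,c_2$. The demon thus has a dead time that no supply of memory or driving power removes.

These results differ from earlier ones in that the optimization covers nonlinear quantum devices while the bath is treated exactly. Kumasaki *et al.* [6] extended the information bounds of [4,7] to quantum Gaussian measurement and feedback, with a Markovian bath. Coherent controllers can outperform measuring ones, as shown for linear controllers and white noise in [8,9]. Quantum bounds on heat currents have been derived for scatterers [10] and, from sum rules, for interacting junctions [11]. We know of no earlier determination of the exact optimum in Eq. (2). Equation (3) is a relative of strong local passivity [12], with operations localized in time instead of space.

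The constraint in Eq. (2) is the Bode–Fano integral for passive, linear, time-invariant matching [13,14]. Time modulation can beat that limit for prescribed pulses [15,16], and sum rules for linear time-varying loads have recently been obtained [17]. Equation (2) shows that, for thermal noise, none of our demons collects more power than the best passive network.

The proofs borrow three ideas: Bussgang's linearization of a device with Gaussian input [18], the link between commutators and amplifier noise [19], and the use in [4] of a signal that feedback does not affect.

The paper is organized as follows. Sections I and II define the system and the demons. Section III states the maximum work theorem and proves its upper bound. Section IV treats short times. Section V builds the optimal demons, and Section VI discusses the results. Technical proofs are in the appendices.

## I. System model

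We write $\mathrm j=\sqrt{-1}$, $\hat u(\omega)=\int e^{-\mathrm j\omega t'}u(t')\,dt'$ and $\int df=\int_0^\infty d\omega/2\pi$. A transfer function also denotes its convolution operator, and it is evaluated at $s=\mathrm j\omega$ in frequency integrals. The spaces $H^p$ are the Hardy spaces of the right half-plane, and $G$ is called *real* if $G(\bar s)=\overline{G(s)}$. We will use the standard fact that

$$
\int \operatorname{Re}G\,df=0\qquad\text{for every real } G\in H^1. \tag{4}
$$

The circuit is that of [4]. The resistor is a semi-infinite transmission line [20] with incoming wave $a$ and outgoing wave $b$, and the demon injects a current $i$:

$$
\tau\dot v=-v+Ri+2\sqrt R\,a,\qquad b=a-\frac v{\sqrt R},\qquad v_{\rm meas}=v+\sqrt{V_{\rm meas}}\,w_{\rm meas}.
$$

The sign of $b$ is chosen so that a short circuit gives $b=a$. The incoming wave is a centered Gaussian quantum field with

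$$
\langle a(t')a(t'')\rangle=\frac12\int_{\mathbb R} e^{-\mathrm j\omega(t'-t'')}N(\omega)\frac{d\omega}{2\pi},
\qquad N=\hbar\omega(n+1),\qquad n=\frac1{e^{\hbar\omega/kT}-1}.
$$

For $\omega>0$ this means $N(-\omega)=\epsilon$ and $N(\omega)=\epsilon+\hbar\omega$.

The noise $w_{\rm meas}$ is independent classical white noise of unit intensity. It comes on top of any quantum noise the demon itself generates. As in [4], the measurement quality is $\sigma=2kTR/V_{\rm meas}$, and we allow $\sigma=\infty$.

With $x=\tau s$, define

$$
Z_0=\frac R{1+x},\qquad S_0=\frac{x-1}{x+1},\qquad q=\frac{kT}\sigma(1+\omega^2\tau^2).
$$

On the imaginary axis, $|S_0|=1$, $\operatorname{Re}Z_0=|Z_0|^2/R$ and $\bar S_0Z_0=-\bar Z_0$. The function $q$ is the measurement noise spectrum referred to the incoming wave.

The circuit is in equilibrium with the line before time $0$, so

$$
b=S_0a-\frac{Z_0\,i}{\sqrt R},\qquad v_{\rm meas}=y+Z_0\,i,\qquad y\equiv\frac{2Z_0\,a}{\sqrt R}+\sqrt{V_{\rm meas}}\,w_{\rm meas}.
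$$

The field $y$ is the signal the demon would see if it did nothing. Its spectrum is bounded.

As in [4], the extracted work is the energy drawn from the circuit,

$$
W=-\operatorname{Re}\int_0^t\langle v\,i\rangle\,dt'. \tag{5}
$$

The cost of preparing the demon is not subtracted. Since the variance of $v$ diverges logarithmically, we define Eq. (5) by restricting $v$ to $|\omega|<\Omega$ and letting $\Omega\to\infty$. Proposition 1 shows that the limit exists.

## II. Demon model and a work identity

After purification, the initial state is a product vector $\Psi$ of the line, the measurement noise and the demon. The demon's Hilbert space and state are arbitrary. For a test function $\phi$ we write $y(\phi)=\int\phi\,y\,dt'$, and likewise for other fields.

A *demon of duration $t$* is a family of self-adjoint currents $i(t')$, zero outside $[0,t]$, with three properties.

**(D1) Causality.** The operator $i(t')$ is affiliated with the von Neumann algebra generated by the demon's operators and by $e^{\mathrm jy(\phi)}$, for real $\phi$ supported in $[0,t']$.

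**(D2) Finite current.** The vectors $J(t')=i(t')\Psi$ are defined and satisfy $\int_0^t\|J\|^2dt'<\infty$.

**(D3) Commutation relations.** The field $b$ has the same mean commutator as the undisturbed field $b_0=S_0a$. That is, for complex Schwartz functions $\phi$,

$$
\|b(\phi)\Psi\|^2-\|b(\bar\phi)\Psi\|^2=\|b_0(\phi)\Psi\|^2-\|b_0(\bar\phi)\Psi\|^2 .
$$

We define $W_{\max}(t)$ as the supremum of $W$ over these demons.

Conditions (D1) and (D3) are the usual input–output properties of a Hamiltonian device. If the device has delivered the charge $F$, its interaction energy is $Fy+F^2/2C$. The propagator $U$ is then built from $y$ and the device's own operators, and $b=U^\dagger b_0U$. We take these properties as the definition, so that the theorems do not depend on a particular Hamiltonian. The device may contain detectors, computers, amplifiers, drives and other baths.

The lower bounds will use *linear demons*. Let $F_0(t')$ be a centered Gaussian field of the demon, zero outside $[0,t]$, such that $F_0\Psi$ has a square-integrable derivative on $\mathbb R$. Let $A$ be the Volterra operator with kernel $(\mathrm j/\hbar)[F_0(t'),F_0(t'')]$ for $t''<t'$. The Heisenberg equations are

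$$
F=F_0-A(y+\Gamma F),\qquad \Gamma=sZ_0,\qquad i=\dot F. \tag{6}
$$

Appendix B verifies that they define a demon.

To analyze a general demon, write

$$
y(t')\Psi=\int_{\mathbb R} \frac{2Z_0}{\sqrt R}\,e^{\mathrm j\nu t'}d\zeta(\nu).
$$

The vector measure $\zeta$ has orthogonal increments, with $\|d\zeta\|^2=\frac12(N+q)\,d\nu/2\pi$. The terms $N$ and $q$ come from $a$ and $w_{\rm meas}$, respectively. Let $\Pi$ be the orthogonal projection onto the closed span of all vectors $a(\phi)\Psi$ and $w_{\rm meas}(\phi)\Psi$.

**Proposition 1.** *For every demon there is a square-integrable function $K(t',\nu)$, with $K(t',\cdot)$ real and in $H^2$, such that*

$$
\Pi J(t')=\int_{\mathbb R} K(t',\nu)e^{\mathrm j\nu t'}d\zeta(\nu). \tag{7}
$$

*In particular, $d=-R^{-1/2}Z_0\int_0^tK(t',\cdot)\,dt'$ is real and in $H^1$. Moreover, for every real-valued $m$ with $m(\omega)+m(-\omega)=1$,*

$$
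W=-2\int\Big\{\operatorname{Re}Z_0\big[m(\omega)\|\hat J(\omega)\|^2+m(-\omega)\|\hat J(-\omega)\|^2\big]+\theta_m\operatorname{Re}(\bar S_0d)\Big\}df, \tag{8}
$$

*where $\theta_m=\epsilon+m\hbar\omega$.*

The proof is in Appendix A. The function $d$ is the change in the mean reflection coefficient, integrated over the duration. The freedom in $m$ is the freedom to order creation and annihilation operators differently at each frequency.

The choice $m=-n$ makes $\theta_m$ vanish and gives

$$
W=Q(J)\equiv2\int\operatorname{Re}Z_0\big[n\|\hat J(\omega)\|^2-(n+1)\|\hat J(-\omega)\|^2\big]df. \tag{9}
$$

This is a finite-time formula of the Meir–Wingreen type [21,22]. We use Eq. (9) for short times, and positive functions $m$ for long times.

## III. Information flow and maximum work theorem

For $\sigma<\infty$, define a rate $\dot I>0$ and a spectrum $\theta$ by

$$
\dot I=\int\ln\Big(1+\frac\theta q\Big)df,\qquad \theta=\max(\epsilon,\mu),\qquad \mu=\frac{4kT}\sigma\,r(r-1),\qquad r=\tau\dot I. \tag{10}
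$$

The first expression is Shannon's formula for the transfer entropy rate the voltmeter would have if the bath were classical with spectrum $\theta$.

These equations have exactly one solution. If $r\le1$, then $\mu\le0$ and $\theta=\epsilon$, so they read $r=r_0$, where $r_0=\tau\int\ln(1+\epsilon/q)\,df$. If $r>1$, then $\tau\int\ln(1+\mu/q)\,df=r-1$, so they read

$$
\tau\int\ln^+\frac{q+\epsilon}{q+\mu}\,df=1 .
$$

The left side decreases strictly from $r_0$ to $0$ as $\mu$ goes from $0$ to $kT$. Hence the first case occurs when $r_0\le1$ and the second when $r_0>1$.

For $\sigma=\infty$, we take $\mu$ from Eq. (2) and again set $\theta=\max(\epsilon,\mu)$. In every case $\mu<kT$.

**Theorem 1.** *For the circuit of Section I, with $T,R,C>0$, and for demons satisfying (D1)–(D3), the limit $\dot W_{\max}=\lim_{t\to\infty}W_{\max}(t)/t$ exists. For $\sigma=\infty$ it is given by Eq. (2). For $0<\sigma<\infty$,*

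$$
\dot W_{\max}=\int\Big[\theta-q\ln\Big(1+\frac\theta q\Big)\Big]df+\frac{2kT\tau}\sigma\,\dot I^2\Big(1-\frac23\tau\dot I\Big). \tag{11}
$$

*Passive linear networks in their ground state, switched on and off smoothly, come arbitrarily close to this power.*

We prove the upper bound in this section and the lower bound in Section V.

### A. A bound for every duration

Call $m$ a *weight* if it is positive and locally Lipschitz, satisfies $m(\omega)+m(-\omega)=1$, and has $(1+|\omega|\tau)(\ln m)'$ bounded on $\mathbb R$ and $\theta_m$ bounded for $\omega>0$. Put $M=m\operatorname{Re}Z_0$.

Let $t_*$ be the best constant such that

$$
M(\nu)\|\hat u(\nu)\|^2\le t_*\int_{\mathbb R}M\|\hat u\|^2\frac{d\omega}{2\pi} \tag{12}
$$

for all $\nu$ and all square-integrable, Hilbert-space-valued $u$ supported in $[0,t]$. For a real $G\in H^\infty$, define

$$
\mathcal P(m,G)=\int\frac{|G-\theta_m\bar S_0|^2}{\theta_m+q}\,df,
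\qquad
\mathcal E=2\int_{\mathbb R}M\|\hat J\|^2\frac{d\omega}{2\pi}.
$$

**Proposition 2.** *For every weight, $t_*$ is finite and $\limsup_{t\to\infty}t_*/t\le1$. Every demon of duration $t$ satisfies*

$$
W\le t_*\,\mathcal P(m,G). \tag{13}
$$

*If $W\ge0$, then also $\mathcal E\le4t_*\mathcal P(m,G)$.*

**Proof.** Integrating the bound on $(\ln M)'$ gives $M(\nu)/M(\omega)\le(1+\tau|\nu-\omega|)^p$ for some $p$. Let $g$ be real, smooth, compactly supported and equal to $1$ on $[0,1]$. Since $u(t')=g(t'/t)u(t')$, the convolution theorem and the Cauchy–Schwarz inequality give

$$
t_*\le t\int_{\mathbb R}\big(1+\tau|\xi|/t\big)^p\,|\hat g(\xi)|^2\frac{d\xi}{2\pi}.
$$

As $t\to\infty$ the integral tends to $\int g^2$, which can be arbitrarily close to $1$.

Next put $K_\nu(t')=K(t',\nu)e^{\mathrm j\nu t'}$, so that $|d(\nu)|^2=\operatorname{Re}Z_0\,|\hat K_\nu(\nu)|^2$. By Eq. (7),

$$
\|\hat J(\omega)\|^2\ge\|\Pi\hat J(\omega)\|^2=\frac12\int_{\mathbb R}|\hat K_\nu(\omega)|^2\,(N+q)(\nu)\frac{d\nu}{2\pi}.
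$$

Multiply by $2M(\omega)$, integrate, and apply Eq. (12) to each $K_\nu$. Since $|d|$ is even,

$$
t_*\mathcal E\ge\int_{\mathbb R}m(N+q)|d|^2\frac{d\nu}{2\pi}=\int(\theta_m+q)|d|^2df .
$$

By Eq. (4), we may add $2\int\operatorname{Re}(Gd)\,df=0$ to Eq. (8). This gives

$$
W=-\mathcal E+2\int\operatorname{Re}\big[(G-\theta_m\bar S_0)d\big]df\le-\mathcal E+2\sqrt{t_*\mathcal E\,\mathcal P(m,G)},
$$

and both claims follow. ∎

### B. The optimal reflection coefficient

For a function $u$ on $\omega\geq0$, let

$$
\mathcal C[u](s)=2\int\frac{s\,u(\omega)}{s^2+\omega^2}\,df .
$$

This function is analytic in the right half-plane, and its real part on the axis is $u/2$. Suppose $u$ is Lipschitz and $u,u'$ decay exponentially. Then $\mathcal C[u]$ and $\mathcal C[\omega^2u]$ are bounded, being Cauchy integrals of integrable Lipschitz functions. Also,

$$
\mathcal C[u]=\frac2s\int u\,df-\frac{\mathcal C[\omega^2u]}{s^2}. \tag{14}
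$$

For $\sigma=\infty$, set

$$
S_*=e^{-\mathcal C[\ln(\theta/\mu)]},\qquad G_*=\mu/S_* .
$$

For $\sigma<\infty$, set $L=\mathcal C[\ln(1+\theta/q)]$, $\lambda=2r-1$, and

$$
S_*=\frac{x+\lambda}{x+1}\,e^{-L},\qquad G_*=\frac{kT}\sigma(1+x)\big[(\lambda-x)e^{L}+1+x\big].
$$

The function $L$ is bounded, and $L=2r/x+O(x^{-2})$ uniformly in the half-plane. For $\mu\le0$ this follows from Eq. (14). For $\mu>0$, first split off the term $\mathcal C[\ln(1+\mu/q)]=\ln\frac{x+\lambda}{x+1}$.

For all $\sigma$ it follows that $S_*$ and $G_*$ are real and in $H^\infty$, and that

$$
S_*=1-\frac2x+O(x^{-2}). \tag{15}
$$

Hence $D_*=S_*-S_0$ lies in $H^1$. On the axis, substitution gives

$$
|S_*|^2=\frac{q+\mu}{q+\theta}\le1,\qquad G_*=\theta\bar S_0+(\theta+q)\bar D_* . \tag{16}
$$

For finite $\sigma$ this uses $q=(kT/\sigma)(1-x^2)$ and $q+\mu=(kT/\sigma)(\lambda^2-x^2)$.

Define

$$
P_*=\int(\theta+q)|D_*|^2df .
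$$

We now choose weights for which $\theta_m$ approaches $\theta$. For $\delta>0$ and $\omega\ge0$, let

$$
m(\omega)=\max\Big\{\frac{\theta-\epsilon}{\hbar\omega},\ \frac1{2(1+\omega/\delta)^3}\Big\},\qquad m(-\omega)=1-m(\omega).
$$

Because $\mu<kT\le\epsilon+\hbar\omega/2$, the first entry vanishes near $\omega=0$ and never exceeds $1/2$. At large $\omega$ it is either zero or $(\mu-\epsilon)/\hbar\omega$ with $\mu>0$. Thus $m$ is a weight.

We have $0\le\theta_m-\theta\le\frac12\hbar\omega(1+\omega/\delta)^{-3}$, which tends to zero in $L^2$ as $\delta\to0$. Also, $\theta+q$ is bounded away from zero. By Eq. (16),

$$
\sqrt{\mathcal P(m,G_*)}\le\sqrt{P_*}+\Big(\int\frac{(\theta_m-\theta)^2}{\theta+q}\,df\Big)^{1/2}\longrightarrow\sqrt{P_*}.
$$

Proposition 2 now yields

$$
\limsup_{t\to\infty}\frac{W_{\max}(t)}t\le P_* . \tag{17}
$$

We also need a second expression for $P_*$. Equations (4) and (16), applied to $G_*D_*$, give $\int\theta\operatorname{Re}(\bar S_0D_*)\,df=-P_*$. Moreover, $\theta=\epsilon$ wherever $|S_*|<1$. Therefore

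$$
\int\big[\epsilon(1-|S_*|^2)-q|D_*|^2\big]df
=\int\big[-2\theta\operatorname{Re}(\bar S_0D_*)-(\theta+q)|D_*|^2\big]df=P_* . \tag{18}
$$

For $\sigma=\infty$, the left side is $\int(\epsilon-\mu)_+df$, as in Eq. (2). For $\sigma<\infty$, Appendix C shows that $P_*$ equals the right side of Eq. (11).

### C. Limiting cases

Let $\hbar\to0$ at fixed finite $\sigma$. Since $\epsilon\le\theta\le kT$, dominated convergence gives $\dot I\to(\sqrt{1+\sigma}-1)/2\tau$, which is the rate $\dot I_c$ of [4]. In the limit $\sigma=4r(r+1)$, and the integral in Eq. (11) equals $(kT/\sigma\tau)(2r^2+\frac43r^3)$. The total is $kTr/[\tau(1+r)]$, which is Eq. (1).

At finite $\hbar$ there are two regimes, separated by an information flow of one nat per time constant. For $r_0\le1$, which always holds when $\sigma\le8$, the relevant spectrum is Planck's. For $r_0>1$, the Planck tail is raised to the level $\mu$.

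The second regime can be understood as follows. An active demon can absorb more at low frequencies if it amplifies at high frequencies, where there is almost no thermal noise. It then also amplifies vacuum fluctuations, and radiates more energy than it gains.

For $\sigma=\infty$, Eq. (2) gives $d\dot W_{\max}/d(1/\tau)=\mu\in(0,kT)$. The power is therefore strictly below $kT/\tau$. It is also strictly below Pendry's limit, which it approaches as $\tau\to0$. Where those two ceilings coincide, the true maximum is about 43% of their common value.

For weak damping, expanding $\epsilon$ in Eq. (2) gives

$$
\dot W_{\max}=\frac{kT}\tau\Big[1-\frac23\sqrt{\frac h{kT\tau}}+O\Big(\frac h{kT\tau}\Big)\Big].
$$

The first quantum correction to the classical ceiling is thus of order $\sqrt\hbar$.

## IV. Short bursts of control

The switched scheme of [4] uses bursts of vanishing duration $t$, each yielding the work $\sigma kTt/4\tau$. Such bursts have no quantum counterpart while the Ohmic bath stays attached.

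**Theorem 2.** *For the circuit of Section I, with $T,R,C>0$ and $0<\sigma\le\infty$, and for demons satisfying (D1)–(D3), there are positive constants $c_1,c_2,c_3$ such that Eq. (3) holds for $0<t\le c_3\hbar/kT$. The constants depend only on $kT\tau/\hbar$ and $\sigma$.*

The proof is in Appendix D, and Eq. (9) explains the mechanism. The demon gains from the part of $\hat J$ in the thermal band of positive frequencies, and loses from all negative frequencies. It must therefore make $\hat J$ change sharply across a band of width $kT/\hbar$.

For small $t$, however, $\hat J$ is an entire function of small exponential type. Such a function can change sharply only if it is exponentially larger elsewhere. Proposition 2 limits its size everywhere, so its useful part must be exponentially small.

## V. The demon in NESS and its physical implementation

### A. Implementation of the demon

Let $Y$ be a positive-real admittance, that is, a real analytic function with $\operatorname{Re}Y\ge0$ in the right half-plane. When it is connected, the circuit has impedance $Z=Z_0/(1+YZ_0)$ and reflection coefficient $S=1-2Z/R$. Define

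$$
P(Y)=\int\frac{4|Z|^2}R\Big[\epsilon\operatorname{Re}Y-\frac{V_{\rm meas}}2|Y|^2\Big]df
=\int\big[\epsilon(1-|S|^2)-q|S-S_0|^2\big]df. \tag{19}
$$

The first term is the absorbed thermal power. The second is the measurement noise fed back into the bath.

**Proposition 3.** *If $Y$ is positive real and bounded for large $|s|$, then $\liminf_{t\to\infty}W_{\max}(t)/t\ge P(Y)$. The value $P(Y)$ is approached by smoothly switched passive networks with rational admittances, initially in their ground state.*

The proof is in Appendix B. We apply it to

$$
Y_*=\frac1R\,\frac{1+S_*}{1-S_*}-Cs .
$$

The first term is positive real because $|S_*|\le1$, and it equals $Cs+O(1)$ by Eq. (15). By the Herglotz representation, removing this pole at infinity leaves a positive-real function. That function is bounded for large $|s|$.

The reflection coefficient of $Y_*$ is $S_*$, so Eq. (18) gives $P(Y_*)=P_*$. Together with Eq. (17), this completes the proof of Theorem 1. ∎

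In the classical limit, $Y_*$ becomes the conductance $(\sqrt{1+\sigma}-1)/R$ found in [4]. For $\sigma=\infty$ and $\hbar>0$, it is a low-pass absorber that reflects completely at all frequencies where $\epsilon<\mu$.

### B. Implementation costs of the demon

Take $\sigma=\infty$, and regard the optimal load as a lossless network ending in a second transmission line. As in [4], this line is the demon's memory tape. It starts in the vacuum and carries away a Gaussian field with occupation numbers

$$
n'=(1-|S_*|^2)\,n=\frac{(\epsilon-\mu)_+}{hf}.
$$

The entropy written on the tape per unit time is

$$
\text{InfoRate}=\int\big[(n'+1)\ln(n'+1)-n'\ln n'\big]df .
$$

Since $n'\le n$, the integrand is at least $n'\ln(1+1/n)=n'hf/kT$. Landauer's erasure cost $kT\cdot\text{InfoRate}$ is therefore at least $\dot W_{\max}$, as the second law requires.

This cost is finite, whereas reaching the classical ceiling in Eq. (1) takes an infinite information rate. It is the cost of this particular implementation, and we do not claim that it is minimal.

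## VI. Discussion

We have found the maximum power of a quantum demon on an ideal RC circuit, for every temperature, damping and level of white measurement noise. Nonlinearity, modulation, gain and quantum memory give no long-time advantage over a cold passive network. The classical maximum work relation and Pendry's limit are limiting cases of the same formula.

Since a demon may contain drives and other baths, Eq. (2) also bounds the cooling power of any refrigerator that is attached through the capacitor and satisfies (D1)–(D3). The same holds for a free particle with Ohmic friction, with $\tau$ the velocity relaxation time.

At short times the classical and quantum problems differ qualitatively. A cycle of measurement and feedback whose duration tends to zero extracts less than any power of that duration, once the energy injected by the measurement is counted.

The upper bounds assume that the resistor is Ohmic at all frequencies. They make no claim about a demon fast enough to exploit a cutoff of the bath. Three questions remain open: the sharp constant in Eq. (3), the best power of a demon restricted to a classical memory, and the least entropy a demon must store to obtain a given fraction of $\dot W_{\max}$.

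## Appendix A: Proof of Proposition 1

*The linear part.* Let $B$ be a bounded operator of the demon, and let $\phi$ be real and supported in $[0,t']$. Wick's theorem gives

$$
\Pi\,e^{\mathrm jy(\phi)}B\Psi=\mathrm j\,\langle B\rangle\,e^{-\|y(\phi)\Psi\|^2/2}\,y(\phi)\Psi .
$$

Hence, for $X=e^{\mathrm jy(\phi)}B+\text{h.c.}$, the vector $\Pi X\Psi$ is a *real* multiple of $y(\phi)\Psi$.

By the Weyl relations, sums of such $X$ form the self-adjoint part of a $*$-algebra. By Kaplansky's density theorem, they are strongly dense in the self-adjoint part of the algebra in (D1). Truncating the spectrum of $i(t')$ then shows that $\Pi J(t')$ is a limit of vectors $y(\phi)\Psi$ with $\phi$ real and supported in $[0,t']$.

Each of these vectors has the form (7), with the real $H^2$ function

$$
\frac{2Z_0}{\sqrt R}\int_0^{t'}\phi(t'')e^{-s(t'-t'')}dt''
$$

in place of $K(t',\cdot)$. For a real function $K$, the modulus is even, and $N(\nu)+N(-\nu)\ge2kT$. The squared norm of the corresponding vector is therefore at least $\frac12kT\int_{\mathbb R}|K|^2d\nu/2\pi$.

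The approximating functions thus converge in $H^2$, which proves Eq. (7). The same estimate and (D2) show that $K$ is square integrable in both variables. Finally, $d$ is a product of two real $H^2$ functions, so it lies in $H^1$.

*The work spectrum.* Insert $v=2Z_0a/\sqrt R+Z_0i$ in Eq. (5). The first term pairs only with $\Pi J$. Parseval's identity and $\bar S_0Z_0=-\bar Z_0$ give

$$
W=\lim_{\Omega\to\infty}\int_{-\Omega}^\Omega\mathcal W\,\frac{d\omega}{2\pi},
\qquad
\mathcal W(\omega)=-\operatorname{Re}Z_0\,\|\hat J(\omega)\|^2-N(\omega)\operatorname{Re}(\bar S_0d). \tag{20}
$$

We claim that $\mathcal W$ is even. Take $\phi(t')=e^{-\mathrm j\omega t'-t'^2/\Lambda^2}$ and let $\Lambda\to\infty$. Then

$$
b(\phi)\Psi=b_0(\phi)\Psi-\frac{Z_0\hat J(\omega)}{\sqrt R}+O(\Lambda^{-2}),\qquad\|b_0(\phi)\Psi\|=O(\Lambda^{1/2}).
$$

With $K_\nu(t')=K(t',\nu)e^{\mathrm j\nu t'}$ as before, Eq. (7) gives

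$$
\langle b_0(\phi)\Psi,\hat J(\omega)\rangle=\int_{\mathbb R}\frac\Lambda{2\sqrt\pi}e^{-\Lambda^2(\nu-\omega)^2/4}\,\frac{N(\nu)}2\,\overline{S_0(\mathrm j\nu)}\,\hat K_\nu(\omega)\,d\nu .
$$

The Gaussian is an approximate identity. The integral therefore tends to $\frac12N\bar S_0\hat K_\omega(\omega)$ at every Lebesgue point of $\nu\mapsto K_\nu\in L^2(0,t)$. It follows that, for almost every $\omega$,

$$
\|b_0(\phi)\Psi\|^2-\|b(\phi)\Psi\|^2\longrightarrow\mathcal W(\omega).
$$

Conjugating $\phi$ changes the sign of $\omega$. By (D3) it leaves the left side unchanged, which proves the claim.

We may now write $\mathcal W(\omega)=m(\omega)\mathcal W(\omega)+m(-\omega)\mathcal W(-\omega)$. The function $\operatorname{Re}(\bar S_0d)$ is even, and $m(\omega)N(\omega)+m(-\omega)N(-\omega)=\theta_m$. This turns Eq. (20) into Eq. (8). The form with $m=-n$ shows that $\mathcal W$ is integrable at infinity, so the limit in Eq. (20) exists. ∎

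## Appendix B: Linear demons

### 1. Verification of (D1)–(D3)

The operator $A\Gamma$ is a Volterra operator with a bounded kernel. Hence $X=(1+A\Gamma)^{-1}$ exists on $L^2(0,t)$ and is causal, and $F=X(F_0-Ay)$. The kernel of $A$ vanishes on the diagonal, so

$$
i=\dot F_0-\dot A(y+\Gamma F), \tag{21}
$$

where $\dot A$ is the Volterra operator with the square-integrable kernel $(\mathrm j/\hbar)[\dot F_0(t'),F_0(t'')]$. This gives (D1). It also gives (D2), because $y$ has a bounded spectrum.

For (D3), regard commutators as integral kernels and let $\top$ denote the transpose. Section I and the definition of $A$ give

$$
[y,y]=\mathrm j\hbar(\Gamma-\Gamma^\top),\qquad[b_0,y]=-\frac{\mathrm j\hbar\,\Gamma}{\sqrt R},\qquad[F_0,F_0]=-\mathrm j\hbar(A-A^\top).
$$

With $B=XA$, it follows that

$$
[F,F]=\mathrm j\hbar(B^\top-B),\qquad[b_0,F]=\frac{\mathrm j\hbar\,\Gamma B^\top}{\sqrt R}.
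$$

In the commutator of $b=b_0-\Gamma F/\sqrt R$, the two cross terms add up to $\mathrm j\hbar\,\Gamma(B-B^\top)\Gamma^\top/R$. They cancel the quadratic term, so $[b,b]=[b_0,b_0]$.

### 2. Proof of Proposition 3

*Regular admittances.* Suppose first that $Y$ is rational and positive real, with no poles in the closed right half-plane. Suppose also that $Y(0)=0$, $Y=O(1/s)$ and $\operatorname{Re}Y=O(\omega^{-4})$.

Let $\varphi$ be the ground-state charge of this network. It is the stationary Gaussian field for which $\varphi\Psi$ has spectral density $2\hbar\operatorname{Re}Y/\omega$ at $\omega>0$ and zero at $\omega<0$. Its response operator is $A_\infty=Y/s$. The stationary solution of Eq. (6) is

$$
F_\infty=(1+YZ_0)^{-1}(\varphi-A_\infty y).
$$

The feedback loop is exponentially stable, because $A_\infty$ and $\Gamma$ are stable and $\operatorname{Re}(1/Z_0+Y)\ge1/R$ in the closed half-plane.

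Let $g$ be smooth, supported in $[0,t]$, and equal to $1$ on $[\tau,t-\tau]$, with ramps that do not depend on $t$. Take $F_0=g\varphi$, so that $A=gA_\infty g$. The difference $u=F-gF_\infty$ satisfies

$$
(1+gA_\infty g\Gamma)\,u=gA_\infty\big[(1-g)y+(\Gamma-g\Gamma g)F_\infty\big].
$$

Applied to $\Psi$, the right side decays exponentially with the distance from the ends of $[0,t]$. The left side is a finite-dimensional linear system with bounded coefficients, which is time invariant and exponentially stable between the ramps. Hence $\|u\Psi\|_{L^2}=O(1)$, and $(F-1_{[0,t]}F_\infty)\Psi$ is also $O(1)$ in $L^2$.

Since $n(-\omega)=-n(\omega)-1$, Eq. (9) can be written

$$
W=2\int_{\mathbb R}\omega^2n\operatorname{Re}Z_0\,\|\hat F(\omega)\Psi\|^2\frac{d\omega}{2\pi}.
$$

The multiplier is bounded. Replacing $F$ by $1_{[0,t]}F_\infty$ therefore changes $W$ by $O(\sqrt t)$. Fejér's theorem in $L^1$ then gives

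$$
\frac Wt\longrightarrow2\int_{\mathbb R}\frac{n\operatorname{Re}Z_0}{|1+YZ_0|^2}\Big[2\hbar\omega\operatorname{Re}Y\,1_{\omega>0}+|Y|^2\big(2N\operatorname{Re}Z_0+V_{\rm meas}\big)\Big]\frac{d\omega}{2\pi}.
$$

The function $nN$ is odd, and $n(\omega)+n(-\omega)=-1$. The limit is thus $P(Y)$.

*Approximation.* For a positive-real admittance we have $|S|\le1$ and $|Z|\le R$, so $|ZY|=|1-Z/Z_0|\le2+|\omega|\tau$. We also have $|ZY|\le2|YZ_0|$ whenever $|YZ_0|\le1/2$. By dominated convergence in Eq. (19), $P$ is continuous along positive-real sequences that converge almost everywhere on the axis and are uniformly bounded at large $|\omega|$.

Let $Y\not\equiv0$ be as in the proposition. First replace it by $Y\big(\frac{s+\delta}{1+\delta s}\big)$. By Fatou's theorem, this converges to $Y$ in the required sense as $\delta\to0$.

In the variable $(1-s)/(1+s)$, the new function is analytic beyond the closed unit disc and has strictly positive real part on it. It is therefore a uniform limit of Taylor polynomials $Y_1$ with strictly positive real part.

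Finally, consider

$$
\Big[L_1s+\frac1{C_1s}+\frac1{Y_1+C_2s}\Big]^{-1}.
$$

This admittance is regular. It converges to $Y_1$ in the required sense when $C_2\to0$, $L_1\to0$ and $C_1\to\infty$, in that order. ∎

## Appendix C: The power in terms of the information rate

Let $\sigma<\infty$, and define

$$
\Xi=\lambda^2+1-2x^2+2(x-\lambda)(x-1)e^L+2(\lambda^2-x^2)L .
$$

On the axis, $(\theta+q)|D_*|^2=(kT/\sigma)\,|x+\lambda-(x-1)e^L|^2$. Expanding the square gives

$$
(\theta+q)|D_*|^2=\theta-(q+\mu)\ln\Big(1+\frac\theta q\Big)+\frac{kT}\sigma\operatorname{Re}\Xi. \tag{22}
$$

Now expand $e^L$ to third order, using $\lambda+1=2r$ and $L=2r/x+O(x^{-2})$:

$$
\begin{aligned}
\Xi&=-4rx+(xL-2r)^2+4r\lambda L-2rxL^2+\tfrac13x^2L^3+O(x^{-2})\\
&=-4rx+\frac\gamma x+O(x^{-2}),\qquad\gamma=\tfrac{32}3r^3-8r^2 .
\end{aligned}
$$

Thus $\Xi+4rx-\gamma/(1+x)$ is real and in $H^1$. By Eq. (4), $\int\operatorname{Re}\Xi\,df=\gamma/4\tau$. Integrating Eq. (22) yields

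$$
P_*=\int\Big[\theta-q\ln\Big(1+\frac\theta q\Big)\Big]df-\frac{\mu r}\tau+\frac{kT\gamma}{4\sigma\tau}.
$$

The last two terms add up to $(kT/\sigma\tau)(2r^2-\frac43r^3)$, which proves Eq. (11).

## Appendix D: Proof of Theorem 2

Choose units with $\hbar=kT=R=1$, let $t\le1$, and put $\rho=1/(1+\omega^2\tau^2)$. The symbol $\lesssim$ hides constants that depend only on $\tau$ and $\sigma$. Equation (9) becomes

$$
\pi W=\int_0^\infty\rho\,n\,\big[\|\hat J(\omega)\|^2-\|\hat J(-\omega)\|^2\big]d\omega-B^2,
\qquad B^2=\int_0^\infty\rho\,\|\hat J(-\omega)\|^2d\omega. \tag{23}
$$

### 1. Upper bound

*Growth of $\hat J$.* We may assume $W\ge0$. Regard the demon as having duration $1$. Apply Proposition 2 with $G=0$ and with $m=\frac12(1+\omega)^{-3}$ for $\omega\ge0$. Then $\mathcal P\le\int\theta_m\,df<\infty$, so $\mathcal E\lesssim1$.

Since $M\gtrsim(1+|\omega|)^{-5}$, Eq. (12) gives $\|\hat J(\omega)\|\lesssim(1+|\omega|)^3$ on the real axis. The functions $e^{\pm\mathrm jtz}\hat J(z)/(z\pm\mathrm j)^3$ are bounded and analytic in the upper and lower half-planes, respectively. The Phragmén–Lindelöf principle therefore yields

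$$
\|\hat J(z)\|\lesssim(1+|z|)^3e^{t|z|},\qquad z\in\mathbb C. \tag{24}
$$

*Polynomial approximation.* Let $0<\eta\le1/8$ be a constant to be chosen. For $t\le\eta^2/8$, set

$$
\ell=\Big\lfloor\frac{\eta^2}{8t}\Big\rfloor,\qquad\Omega=\frac{\ell^2}{\eta^2},\qquad\Delta=\Omega^3e^{-\ell/3}.
$$

Then $8t\Omega\le\ell$. Let $p$ be the Taylor polynomial of $\hat J$ of degree $\ell$ at the origin. Cauchy's estimates on $|z|=8\Omega$ give $\|\hat J-p\|\lesssim\Omega^3(e/4)^\ell$ for $|z|\le2\Omega$. Consequently,

$$
\|\hat J-p\|+\|\hat J'-p'\|\lesssim\Delta\quad\text{on }[-\Omega,\Omega]. \tag{25}
$$

In particular, $X=\|p/(1-z)\|_{L^2(-\Omega,0)}$ satisfies $X\lesssim B+\Delta$.

*Extrapolation.* Write $p(z)=p(1)+(1-z)p_1(z)$, where $p_1$ has degree less than $\ell$. Then $\|p_1\|_{L^2(-\Omega,0)}\le X+\|p(1)\|$.

Expand $p_1$ in the orthonormal Legendre polynomials $\sqrt{(2l+1)/\Omega}\,P_l(1+2z/\Omega)$, with $l<\ell$. The Taylor coefficients of $P_l$ at $1$ are nonnegative, and $P_l(\cosh u)\le e^{lu}$ for $u\ge0$. Hence $|P_l(1+2z/\Omega)|\le e^{2l\sqrt{|z|/\Omega}}$. The Cauchy–Schwarz inequality gives

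$$
\|p_1(z)\|\le\eta\,e^{2\eta\sqrt{|z|}}\big(X+\|p(1)\|\big),\qquad z\in\mathbb C .
$$

On $(-1,0)$ the prefactor is less than $1/6$. Taking the $L^2(-1,0)$ norm of $p(1)/(1-z)=p/(1-z)-p_1$, we obtain

$$
\tfrac12\|p(1)\|\le X+\tfrac16\big(X+\|p(1)\|\big),
$$

so $\|p(1)\|\le4X$. It follows that

$$
\|p(z)-p(1)\|\le5\eta X(1+|z|)e^{\sqrt{|z|}/4}.
$$

Apply Cauchy's estimate on unit circles, and use Eq. (25). For $|\omega|\le\Omega$ this gives

$$
\|\hat J(\omega)\|\lesssim(B+\Delta)\,e^{\sqrt{|\omega|}/2},\qquad\|\hat J'(\omega)\|\lesssim(\eta B+\Delta)\,e^{\sqrt{|\omega|}/2}.
$$

*Conclusion.* For $\omega\le\Omega$, the bracket in Eq. (23) is therefore at most a constant times $(B+\Delta)(\eta B+\Delta)\,\omega e^{\sqrt\omega}$. The function $n\,\omega e^{\sqrt\omega}$ is integrable. For $\omega>\Omega$ we use the polynomial bound on the real axis. Thus

$$
\pi W\le c_0(B+\Delta)(\eta B+\Delta)+c_0e^{-\Omega/2}-B^2,
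$$

with $c_0$ independent of $\eta$, $t$ and the demon. Fix $\eta$ so that $c_0\eta\le1/2$, and maximize over $B$. The result is $W\lesssim\Delta^2+e^{-\Omega/2}$, which is at most $e^{-c_1/t}$ for small $t$.

### 2. Lower bound

We use a frequency-shifted window of Kaiser type [23]. For $\kappa\ge1$, let

$$
\hat\phi(\omega)=e^{-\mathrm j\omega t/2}\,\frac{\sin^2z}{z^2},\qquad z^2=\frac{t^2\omega^2}{16}-\kappa\omega .
$$

The second factor is entire in $\omega$, has exponential type $t/2$, and is $O(\omega^{-2})$ on the real axis. By the Paley–Wiener theorem, $\phi$ is supported in $[0,t]$ and $\dot\phi\in L^2$.

For $\omega<0$ we have $|\omega\hat\phi|\le\min(|\omega|,1)$. The loss term of $Q(\dot\phi)$ in Eq. (9) is therefore bounded uniformly in $\kappa$ and $t$.

For $1\le\omega\le2$ we have $z^2\le-\kappa/2$. The gain term therefore tends to infinity with $\kappa$, uniformly in $t\le1$. Fix $\kappa$ so that $Q(\dot\phi)\ge1$.

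For all real $\omega$ we have $z^2\ge-4\kappa^2/t^2$, and $z^2\ge t^2\omega^2/32$ when $|\omega|\ge32\kappa/t^2$. Hence $\|\dot\phi\|_2\le e^{5\kappa/t}$ for small $t$.

Let the demon be a single oscillator in its ground state, with annihilation operator $\alpha$, and take

$$
F_0=\beta\,\frac{\phi\,\alpha^\dagger+\bar\phi\,\alpha}{\|\dot\phi\|_2}.
$$

Since $\|\phi\|_2\le\|\dot\phi\|_2$, the Hilbert–Schmidt norms of $A$ and $\dot A$ are $\lesssim\beta^2$. For small $\beta$, Eq. (21) gives

$$
\Big\|J-\frac{\beta\,\dot\phi}{\|\dot\phi\|_2}\,\alpha^\dagger\Psi\Big\|_{L^2}\lesssim\beta^2 .
$$

The quadratic form $Q$ is bounded on $L^2(0,1)$. This follows from Eq. (23), because $\|\hat J\|$ and $\|\hat J'\|$ are at most $\|J\|_{L^2}$ on the real axis. Therefore $\|\dot\phi\|_2\gtrsim1$, and

$$
W\ge\frac{\beta^2}{\|\dot\phi\|_2^2}-c\,\beta^3
$$

for a constant $c$. Choosing $\beta$ to be a small multiple of $\|\dot\phi\|_2^{-2}$ gives $W\gtrsim\|\dot\phi\|_2^{-6}\ge e^{-30\kappa/t}$. ∎
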